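# The exact price of Stein shrinkage under smoothing bias in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** Stein-type estimators for partially linear models are justified by limits in which the smoothing bias has vanished. We determine what remains of the Stein effect when it has not. The design and smoother are fixed, the errors are Gaussian with known variance, and the nonparametric component has roughness at most $\varepsilon$. We consider all functions of the partial-residual estimator; for projection smoothers, with roughness measured by approximation error, we consider all estimators. None dominates the unpenalized full model estimator, in any dimension and for any $\varepsilon>0$. Let $d\ge3$ be the rank of the covariance between the estimated main and nuisance effects. A fixed risk reduction on the sub-model, below the largest available without bias, costs a maximal excess risk asymptotic to a constant times $\varepsilon^d$ as $\varepsilon\to0$. The usual Stein rule pays at least order $\varepsilon^2$. We identify the constant and give an integral test for what is attainable when $\varepsilon$ is unknown. In balanced designs with $d\to\infty$ and $\varepsilon$ at least of order $\sqrt d$, a gain proportional to $d$ has negligible relative cost exactly when $\varepsilon=o(d^{3/4})$, and we find the exponential rate of this cost.

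**Keywords** Shrinkage estimation · Smoothing bias · Admissibility · Smoothing spline · Partially linear model

## 1 Introduction

We study the partially linear model

$$y_i=\mathbf x_i'\beta+f(t_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$

in which the $\mathbf x_i\in\mathbb R^p$ and $t_i$ are fixed and the $e_i$ are independent normal errors. Their variance is known and scaled to one. Identifying $f$ with its vector of values, we write

$$\mathbf y=\mathbf X\beta+f+\mathbf e. \tag{2}$$

The vector $\beta=(\beta_1',\beta_2')'$ contains $p_1$ main effects and $p_2$ nuisance effects. The aim is to estimate $\beta_1$ when the sub-model $\beta_2=0$ is plausible but uncertain.

Model (1) goes back to Engle et al. (1986). Rice (1986) showed that smoothing can seriously bias the estimator of $\beta$, and Speckman (1988) reduced this bias by using partial residuals. Pretest and Stein-type estimators were developed for kernels by Ahmed et al. (2007), for B-splines by Raheem et al. (2012), and for smoothing splines with a ridge penalty by Yüzbaşı, Ahmed and Aydın (2020). Their appeal is the promise, inherited from Stein (1956) and James and Stein (1961), of a gain on the sub-model with no loss elsewhere. The supporting risk comparisons are made in limits that contain no smoothing bias. In a given sample the bias is present, and its direction is unknown.

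In this paper we ask whether the promise survives this bias and, if not, how nearly it can be kept. The first question has a short negative answer (Proposition 1). Our main results answer the second, under the conditions of Sect. 2. They are governed by the rank $d$ of the covariance between the estimated main and nuisance effects.

- Without knowledge of the roughness, the worst excess risk at roughness $t$ can be held below a nondecreasing budget $\eta(t)$, with a gain on the sub-model and no loss at roughness zero, exactly when $d\ge3$ and $\int_0^1\{t/\eta(t)\}^{1/(d-1)}dt<\infty$ (Theorem 1).
- With a known bound $\varepsilon\to0$ and $d\ge3$, each gain below the best bias-free gain has price of exact order $\varepsilon^d$. The constant is a capacity divided by the volume of a polar body (Theorem 2).
- In balanced designs with $d\to\infty$, the price can be exponentially small even when the bias is as large as the noise. The threshold is $\varepsilon\asymp d^{3/4}$ (Theorem 3).

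The closest earlier work concerns related but different problems. Hodges and Lehmann (1952) and Bickel (1983, 1984) trade a gain on a sub-model against maximal risk. Green and Strawderman (1991) and Armstrong et al. (2024) combine a possibly biased estimator with an unrestricted one. In all these papers the unrestricted estimator is unbiased. Heckman (1988) and Armstrong et al. (2020) account for smoothing bias in constructing linear procedures for a scalar coefficient. Namba (2002) compares particular Stein rules under omitted regressors, and Ivolgina et al. (2025) study the James–Stein rule under random sub-Gaussian perturbations. Yüzbaşı (2026) extends the pretest and Stein strategies to $p\gg n$ without claiming dominance. That partial identification can produce admissibility is known in treatment choice (Montiel Olea et al. 2023).

Our proofs use Stein's (1981) identity, the link between admissibility and Dirichlet energy due to Brown (1971), and a cutoff argument in the manner of Brown and Hwang (1982). Duality with a Fisher information problem appears in Bickel (1983). The integral in Theorem 1 also occurs in Orlicz–Sobolev embeddings (Cianchi 1996).

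Section 2 sets up the full model estimator and the risk criteria. Section 3 introduces tapered shrinkage rules and the integral test. Section 4 gives the two asymptotic theorems, Sect. 5 applies the results to splines, and Sect. 6 concludes. Proofs are in the Appendix.

## 2 Full model estimation

Let $\mathbf S$ be a fixed $n\times n$ smoother. Put $\tilde{\mathbf X}=(\mathbf I-\mathbf S)\mathbf X$ and $\tilde{\mathbf y}=(\mathbf I-\mathbf S)\mathbf y$, and assume that $\tilde{\mathbf X}$ has rank $p$. The partial-residual estimator is

$$\hat\beta=(\tilde{\mathbf X}'\tilde{\mathbf X})^{-1}\tilde{\mathbf X}'\tilde{\mathbf y}=L\mathbf y\sim\mathcal N_p(\beta+Lf,\Sigma),\qquad \Sigma=LL'. \tag{3}$$

Note that $L\mathbf X=\mathbf I$. Roughness is measured by any seminorm $J$ on $\mathbb R^n$ such that $J(f)=0$ implies $Lf=0$. Our benchmark is the first block $\hat\beta_1=L_1\mathbf y$.

Let $\mathcal D$ be the class of all estimators of $\beta_1$ that are Borel functions of $\hat\beta$. For fixed tuning parameters and known variance, $\mathcal D$ contains the ridge, pretest, Stein, positive-part, Lasso, adaptive Lasso and SCAD estimators of Yüzbaşı et al. (2020).

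### 2.1 Gain and harm

The loss is $(\delta-\beta_1)'W(\delta-\beta_1)$, with $W$ positive definite. Let $D(\delta;\beta,f)$ be the risk of $\delta$ minus that of $\hat\beta_1$. Define the *gain* and the *harm* of $\delta$ by

$$G_\delta=-\sup_{\beta_2=0,\ J(f)=0}D(\delta;\beta,f),\qquad H_\delta(t)=\sup_{\beta\in\mathbb R^p,\ J(f)\le t}D(\delta;\beta,f).$$

The classical Stein effect is the combination $G_\delta>0$, $H_\delta(0)\le0$.

**Proposition 1** *For every $p$ and every $\varepsilon>0$, if $\delta\in\mathcal D$ and $H_\delta(\varepsilon)\le0$, then $\delta=\hat\beta_1$ almost everywhere.*

*Proof* See Appendix. □

Thus every gain has a cost. We define its *price* as

$$\Pi(\gamma,\varepsilon)=\inf\{H_\delta(\varepsilon):\delta\in\mathcal D,\ G_\delta\ge\gamma\}.$$

### 2.2 Canonical form

Let $d=\operatorname{rank}\Sigma_{12}$ and factor $W^{1/2}\Sigma_{12}\Sigma_{22}^{-1/2}=MO'$. Here $M$ is $p_1\times d$ of rank $d$, and $O$ has orthonormal columns. Put

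$$Z=O'\Sigma_{22}^{-1/2}\hat\beta_2\sim\mathcal N_d(\mu,\mathbf I),\qquad V=\{W^{1/2}L_1f:J(f)\le1\}.$$

The bias set $V$ is compact, convex and symmetric, and it has nonempty interior because $L\mathbf X=\mathbf I$. We have $W^{1/2}\hat\beta_1=U+MZ$ with $U$ independent of $\hat\beta_2$. Hence the excess risk of $\hat\beta_1+W^{-1/2}g(Z)$ is

$$\Delta_g(\mu,v)=\mathrm E_\mu\big[|g(Z)|^2+2\{M(Z-\mu)+v\}'g(Z)\big],\qquad v=W^{1/2}L_1f. \tag{4}$$

Its gain is $-\Delta_g(0,0)$, and its harm at $t$ is the supremum of (4) over $\mu\in\mathbb R^d$ and $v\in tV$. Lemma 1 in the Appendix shows that nothing is lost by restricting attention to estimators of this form.

## 3 Tapered shrinkage strategies

Let $\kappa$ be the least eigenvalue of $M'M$, and let $c_V=\max_{v\in V}|(M'M)^{-1}M'v|$. For a function $\psi\ge0$, consider

$$\delta^\psi=\hat\beta_1-\kappa\,W^{-1/2}M(M'M)^{-1}\,\psi(|Z|)\,Z/|Z|. \tag{5}$$

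The choice $\psi(r)=\min\{r,(d-2)/r\}$ is a positive-part Stein rule, adapted to the loss in the manner of Berger (1976).

This rule has harm at least of order $\varepsilon^2$ as $\varepsilon\to0$. Indeed, its correction to $\hat\beta_1$ is homogeneous of degree $-1$ far from the sub-model. At distance $r$, the bias-free part of the excess risk is $O(r^{-2})$, while an unfavourable bias adds a term of order $\varepsilon/r$. It suffices to take $r$ equal to a large multiple of $1/\varepsilon$. The same argument applies to the Stein and positive-part estimators of Yüzbaşı et al. (2020), with zero ridge parameter and known variance, whenever $p_2\ge3$ and $\tilde{\mathbf X}_1'\tilde{\mathbf X}_2\ne0$.

The damage therefore comes from shrinking observations that lie far from the sub-model, and a taper reduces it.

**Proposition 2** *Let $d\ge3$, $R>0$, $\varepsilon>0$ and $\bar\varepsilon=c_V\varepsilon$. Take*

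$$\psi(r)=\min\left\{r,\ \frac{d-2}{r\left[1+(r/R)^{d-2}\exp\{-\min(\bar\varepsilon r,(d-2)/2)\}\right]}\right\}.$$

*Then $\delta=\delta^\psi$ satisfies $G_\delta>0$, $H_\delta(0)\le0$ and*

$$H_\delta(\varepsilon)\le4\kappa\bar\varepsilon^{\,2}\left(\frac{2\sqrt e\,R\,\bar\varepsilon}{d-2}\right)^{d-2}.$$

*As $R\to\infty$, its gain tends to that of the positive-part rule, uniformly in $\varepsilon$.*

*Proof* See Appendix. □

For example, with $\kappa=1$, $d=10$, $R=6$ and $\bar\varepsilon=0.1$, the harm is below $6\times10^{-7}$.

Proposition 2 uses a bound on the roughness. The next theorem describes what one estimator can achieve at all roughness levels in $(0,1]$ simultaneously.

**Theorem 1** *Let $\eta:(0,1]\to(0,\infty)$ be nondecreasing. There exists $\delta\in\mathcal D$ with*

$$G_\delta>0,\qquad H_\delta(0)\le0,\qquad H_\delta(t)\le\eta(t)\quad(0<t\le1)$$

*if and only if $d\ge3$ and*

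$$\int_0^1\left(\frac t{\eta(t)}\right)^{1/(d-1)}dt<\infty. \tag{6}$$

*Proof* See Appendix. □

We note the following consequences.

(i) A constant $\eta$ recovers Stein's threshold $d\ge3$.

(ii) For $d\ge3$ and $a>0$, the budget $\eta(t)=t^a$ is attainable exactly when $a<d$.

(iii) A budget equal to $t^d\log^a(1/t)$ near zero is attainable exactly when $a>d-1$. In particular, no single estimator with $G_\delta>0$ and $H_\delta(0)\le0$ has harm $O(t^d)$, although Proposition 2 attains this order at each prescribed level.

## 4 Asymptotic analysis

We first fix the design, the smoother and $J$, and let $\varepsilon\to0$. Let

$$\bar\gamma=\sup\{G_\delta:\delta\in\mathcal D,\ H_\delta(0)\le0\}$$

be the best gain available without bias. It is positive when $d\ge3$. Define the section $B$ of the bias set and its polar body by

$$B=\{b\in\mathbb R^d:Mb\in V\},\qquad B^\circ=\{x:x'b\le1\text{ for all }b\in B\}.$$

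Finally, put $F_g(\mu)=\mathrm E_\mu|g|^2-\Delta_g(\mu,0)$ and define the capacity

$$\mathcal C(\gamma)=\inf\left\{\int_{\mathbb R^d}F_g(\mu)\,d\mu:\ \Delta_g(\cdot,0)\le0,\ \Delta_g(0,0)\le-\gamma\right\}.$$

It depends only on $\gamma$ and $M$, and not on the smoothness class.

**Theorem 2** *Let $d\ge3$ and $0<\gamma<\bar\gamma$. Then $0<\mathcal C(\gamma)<\infty$ and*

$$\lim_{\varepsilon\to0}\frac{\Pi(\gamma,\varepsilon)}{\varepsilon^d}=\frac{\mathcal C(\gamma)}{d!\,\operatorname{vol}(B^\circ)}.$$

*Proof* See Appendix. □

Hence the smoothness class affects the leading term through a single volume, and the order in Proposition 2 is optimal.

We next let the dimension grow. Call the problem *balanced* if $p_1=d$, $M=\mathbf I_d$ and $V$ is the unit ball; Sect. 5 gives an example. The variance that shrinkage can remove is then $d$, and the squared bias is at most $\varepsilon^2$. For $\tau>0$, let $\alpha\in(0,1/2)$ be the unique solution of $\tau^2\alpha(1-\alpha)^2=(1-2\alpha)^2$, and put

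$$\Lambda(\tau)=-\frac{\alpha}{2(1-\alpha)^2}-\log(1-2\alpha)+\frac32\log(1-\alpha). \tag{7}$$

This function is continuous and, by Step 3 of the proof below, positive. A Taylor expansion gives $\Lambda(\tau)\sim1/(4\tau^4)$ as $\tau\to\infty$.

**Theorem 3** *Consider balanced problems with $d\to\infty$. Fix $\theta\in(0,1)$, and let $\varepsilon=\varepsilon_d$ satisfy $\liminf\varepsilon/\sqrt d>0$.*

*(a) If $\varepsilon=o(d^{3/4})$, then*

$$\log\frac{\Pi(\theta d,\varepsilon)}d=-\{1+o(1)\}\,d\,\Lambda(\varepsilon/\sqrt d)\longrightarrow-\infty.$$

*(b) If $\liminf\varepsilon/d^{3/4}>0$, then $\liminf\Pi(\theta d,\varepsilon)/d>0$.*

*Proof* See Appendix. □

(i) At $\varepsilon=\sqrt d$, any fixed fraction $\theta<1$ of the removable variance has price $\exp[-\{\Lambda(1)+o(1)\}d]$, where $\Lambda(1)\approx0.083$.

(ii) In that case the positive-part rule has harm of order $d$. By the law of large numbers, its worst excess risk at $|\mu|=x\sqrt d$, divided by $d$, tends to $(2x-1)/(1+x^2)$.

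(iii) For $\sqrt d\ll\varepsilon\ll d^{3/4}$, the price is $d\exp[-\{1+o(1)\}d^3/(4\varepsilon^4)]$.

## 5 Application

For cubic smoothing splines with distinct design points, $\mathbf S=(\mathbf I+\lambda\mathbf K)^{-1}$. Here $f'\mathbf Kf$ is the least value of $\int(f'')^2$ among interpolants. The seminorm $J(f)=(f'\mathbf Kf)^{1/2}$ meets our assumption, since $\mathbf Kf=0$ implies $\mathbf Sf=f$. With $\Psi=W^{1/2}L_1\mathbf K^+L_1'W^{1/2}$, we have $V=\{v:v'\Psi^{-1}v\le1\}$. Theorem 2 becomes

$$\Pi(\gamma,\varepsilon)\sim\frac{\mathcal C(\gamma)\,\varepsilon^d}{d!\,\omega_d\,\det(M'\Psi^{-1}M)^{1/2}},$$

where $\omega_d$ is the volume of the unit ball in $\mathbb R^d$.

For regression splines, $\mathbf S$ is an orthogonal projection and $d=\operatorname{rank}(\tilde{\mathbf X}_1'\tilde{\mathbf X}_2)$. The restriction to $\mathcal D$ can then be removed.

**Proposition 3** *Let $\mathbf S$ be an orthogonal projection and $J(f)=|(\mathbf I-\mathbf S)f|$, or a positive multiple of it. Then Proposition 1 and Theorems 1–3 hold with $\mathcal D$ replaced by the class of all estimators $\delta(\mathbf y)$.*

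*Proof* See Appendix. □

In this setting the lower bounds also cover competitors with an estimated variance, cross-validated penalties or a data-selected sub-model. If all $p_1$ canonical correlations between $\hat\beta_1$ and $\hat\beta_2$ equal $\varrho_0>0$, the problem is balanced for $W=\varrho_0^{-2}\Sigma_{11}^{-1}$ and $J(f)=\varrho_0^{-1}|(\mathbf I-\mathbf S)f|$.

## 6 Conclusion

In the setting studied here, any smoothing bias destroys exact Stein dominance. When $d\ge3$, the gain can nevertheless be kept at a cost of order $\varepsilon^d$, which is far below the cost of the usual rules for small $\varepsilon$. The exponent is the rank of the dependence between the estimated main and nuisance effects, so dependence of higher rank makes shrinkage safer.

The benchmark throughout is the unpenalized estimator with a fixed smoother, and the constructions use a known variance. For smoothers that are not projections, the lower bounds concern the class $\mathcal D$. The constant $\mathcal C(\gamma)$ is given by a variational formula, and its attainment is proved by duality. The explicit rule of Proposition 2 attains the order only.

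## Appendix

We write $\phi$ for the $\mathcal N_d(0,\mathbf I)$ density and $P_\mu$ for the law of $Z$. The letters $c,C$ denote positive constants that may change between lines. We use repeatedly that

$$\Delta_g(\mu,v)=\mathrm E_\mu|g+M(Z-\mu)+v|^2-\operatorname{tr}M'M-|v|^2.$$

Thus $\Delta_g$ is convex in $g$ and, by Fatou's lemma, lower semicontinuous under almost everywhere convergence. An upper bound on $\Delta_g(\mu,v)$ also bounds $\mathrm E_\mu|g|^2$. We begin with four lemmas.

**Lemma 1** *For every $\delta\in\mathcal D$ with $G_\delta>-\infty$ there is a $g$ such that $\Delta_g(0,0)\le-G_\delta$ and $\Delta_g(\mu,v)\le H_\delta(t)$ for all $\mu$, $t\ge0$ and $v\in tV$.*

*Proof* Complete $Z$ to orthonormal coordinates $(Z,Z_\perp)$ of $\Sigma_{22}^{-1/2}\hat\beta_2$. The vectors $U,Z,Z_\perp$ are independent. For each $f$, their means $(u_0,\mu,\mu_\perp)$ take all values as $\beta$ varies. Writing $W^{1/2}(\delta-\hat\beta_1)=k(U,Z,Z_\perp)$, we have

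$$D=\mathrm E\big[|k|^2+2\{U-u_0+M(Z-\mu)+v\}'k\big].$$

Set $\mu_\perp=0$ and give $u_0$ the prior $\mathcal N(0,(j-1)\Omega)$, where $\Omega=\operatorname{Cov}U$. Then $\mathrm E(U-u_0\mid U)=U/j$, which has second moment $s_j^2=\operatorname{tr}\Omega/j$. The function $g_j(Z)=\mathrm E(k\mid Z)$ does not depend on $(\mu,v)$. When $s_j<1$, the Cauchy–Schwarz and Jensen inequalities show that the prior average of $D$ is at least

$$\Delta_{g_j}(\mu,v)-s_j(1+\mathrm E_\mu|g_j|^2).$$

Whenever this average has an upper bound free of $j$, the $g_j$ are therefore bounded in $L^2(P_\mu)$, and $\limsup\Delta_{g_j}(\mu,v)$ obeys the same bound. This applies with the bound $-G_\delta$ at $(0,0)$, and with $H_\delta(t)$ when $v\in tV$.

By weak compactness in $L^2(P_0)$ and Mazur's lemma, some convex combinations of tails of $(g_j)$ converge almost everywhere to a function $g$. Convexity and lower semicontinuity finish the proof. □

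**Lemma 2** *Let $g$ correspond to (5), with $\psi(|z|)z/|z|$ bounded and Lipschitz. For $v\in tV$ we have $\Delta_g(\mu,v)\le\kappa\,\mathrm E_\mu\mathcal S_t(|Z|)$, where*

$$\mathcal S_t(r)=-2\psi'-2(d-1)\psi/r+\psi^2+2c_Vt\psi.$$

*Proof* We have $M'g=-\kappa\psi z/|z|$, $|g|^2\le\kappa\psi^2$ and $v'g\le\kappa c_Vt\psi$. Apply Stein's identity in (4). □

Let $N(x)=\max_{b\in B}x'b$. This is a norm with unit ball $B^\circ$, and

$$\mathcal V:=\int e^{-N(x)}dx=d!\operatorname{vol}(B^\circ).$$

**Lemma 3** *Let $w=e^{-\varepsilon N}$ and $v(\mu)=M\nabla\log w(\mu)$. Then $v(\mu)\in\varepsilon V$ almost everywhere, and every $g$ with finite harm at $\varepsilon$ satisfies*

$$\int\Delta_g(\mu,v(\mu))\,w\,d\mu=\int\mathrm E_\mu|g|^2\,w\,d\mu=\int(w*\phi)|g|^2dz.$$

*Proof* We have $\nabla N\in B=-B$ almost everywhere. Integration by parts gives

$$\int\{M(z-\mu)+v(\mu)\}\phi(z-\mu)w(\mu)\,d\mu=0.$$

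Fubini's theorem applies because $\sup_\mu\mathrm E_\mu|g|^2<\infty$. □

For the last lemma, recall the following standard consequences of the Sobolev and Hardy inequalities. If $d\ge3$, $u$ is smooth and $\nabla u\in L^2(\mathbb R^d)$, then there is a constant $u_\infty$ such that

- $u-u_\infty\in L^{2d/(d-2)}$ and $(u-u_\infty)/|z|\in L^2$;
- $u(r\,\cdot)\to u_\infty$ in $L^2$ of the unit sphere as $r\to\infty$.

Write $I(m)=\int|M\nabla m|^2/m$.

**Lemma 4** *Let $d\ge3$. Let $\nu$ be a measure with $\nu(\{0\})\ge1$ such that $m=\nu*\phi$ is finite and $I(m)<\infty$, and put $u=\sqrt m$. Suppose $\Delta_g(\cdot,0)\le0$ and $\Delta_g(0,0)\le-\gamma$.*

*(a) If $u_\infty=0$, then $\gamma\le I(m)$.*

*(b) If $\int F_g<\infty$, then $\gamma\le I(m)+u_\infty^2\int F_g$.*

*Proof* (a) Since $u/|z|\in L^2$, we have $\int(1+|\mu|^2)^{-1}d\nu<\infty$. For $j\ge1$ let $w_j(\mu)=e^{-|\mu|/j}$. Dominated convergence gives $j^{-2}\int w_j\,d\nu\to0$. With $m_j=(w_j\nu)*\phi$,

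$$-\gamma\ge\int\Delta_g(\mu,0)w_j\,d\nu=\int\{m_j|g|^2-2(M\nabla m_j)'g\}\ge-I(m_j).$$

It remains to show that $\limsup I(m_j)\le I(m)$.

Put $\xi=\mu-z$ and $dQ=\phi(\xi)\,\nu(d\mu)\,dz$. Then $a(z)=\nabla m/m$ is the conditional mean of $\xi$ given $z$ under $Q$, and

$$\nabla m_j=a\,m_j+T_j,\qquad T_j(z)=\int(\xi-a)\{w_j(\mu)-w_j(z)\}\phi(\xi)\,\nu(d\mu).$$

Clearly $\int|Ma|^2m_j\le I(m)$. Also

$$\{w_j(\mu)-w_j(z)\}^2/w_j(\mu)\le j^{-2}w_j(z)|\xi|^2e^{|\xi|}.$$

The Cauchy–Schwarz inequality therefore gives

$$\int\frac{|T_j|^2}{m_j}\le j^{-2}\int w_j(z)\big(|\xi-a|^4+|\xi|^4e^{2|\xi|}\big)dQ\le Cj^{-2}\int w_j\,d\nu\to0.$$

In the last inequality we used conditional Jensen for $|a|^4$, followed by $w_j(z)\le w_j(\mu)e^{|\xi|}$. Minkowski's inequality completes the proof of (a).

(b) Since $u-u_\infty\in L^{2d/(d-2)}$, the $\nu$-masses of unit balls are uniformly bounded. Hence $m$ is bounded. Also $g\in L^2(dz)$, because $F_g(\mu)\ge\mathrm E_\mu|g|^2$.

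Let $\pi_j$ be an approximate identity of Schwartz probability densities with compactly supported Fourier transforms, and put $g_j=g*\pi_j$. Convexity gives $\Delta_{g_j}(\cdot,0)\le\Delta_g(\cdot,0)*\pi_j\le0$. Convergence in $L^2$ gives $\Delta_{g_j}(0,0)\to\Delta_g(0,0)$.

As distributions, $F_g=-2\operatorname{div}(M'g)*\phi$. Consequently $r_j:=-2\operatorname{div}(M'g_j)$ is the convolution of $F_g$ with the Schwartz function whose Fourier transform is $\hat\pi_j/\hat\phi$. Thus $r_j\in L^1$ and $\int r_j=\int F_g$. We obtain

$$\begin{aligned}\Delta_{g_j}(0,0)&\ge\int\Delta_{g_j}(\mu,0)\,d\nu=\int m(|g_j|^2-r_j)\\&=\int\{m|g_j|^2-2(M\nabla m)'g_j\}-u_\infty^2\int F_g\ \ge\ -I(m)-u_\infty^2\int F_g.\end{aligned}$$

Here $\int(m-u_\infty^2)r_j$ was integrated by parts. The cutoff error vanishes because $(m-u_\infty^2)/|z|$ and $g_j$ are both in $L^2$. Let $j\to\infty$. □

*Proof (Proposition 1)* Give $\vartheta\in\mathbb R^p$ the density $w\propto e^{-a|\vartheta|}$. Set

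$$b=\Sigma\nabla\log w(\vartheta),\qquad f=\mathbf Xb,\qquad\beta=\vartheta-b.$$

For small $a>0$ we have $J(f)\le\varepsilon$ almost surely. Also $\hat\beta\mid\vartheta\sim\mathcal N(\vartheta,\Sigma)$. Integration by parts gives $\mathrm E(\hat\beta-\vartheta+b\mid\hat\beta)=0$, that is, $\mathrm E(\beta\mid\hat\beta)=\hat\beta$. The prior average of $D(\delta;\beta,f)$ therefore equals $\mathrm E(\delta-\hat\beta_1)'W(\delta-\hat\beta_1)$. This is positive unless $\delta=\hat\beta_1$ almost everywhere. □

*Proof (Proposition 2)* Put $r_*=(d-2)/(2\bar\varepsilon)$ and

$$\chi(r)=r^{d-1}R^{2-d}e^{-\bar\varepsilon\min(r,r_*)}/(d-2).$$

Where $\psi(r)<r$, we have $1/\psi=r/(d-2)+\chi$ and

$$\mathcal S_t=-\psi^2\{1+2\bar\varepsilon\chi\,\mathrm I(r<r_*)\}+2c_Vt\psi.$$

Where $\psi(r)=r$, we have $r^2\le d-2$ and $\mathcal S_t=-2d+r^2+2c_Vtr$.

In both cases $\mathcal S_0<0$. Moreover, $\mathcal S_\varepsilon\le0$ for $r<r_*$, and $\mathcal S_\varepsilon\le2\bar\varepsilon\psi\le2\bar\varepsilon/\chi(r_*)$ for $r>r_*$. Lemma 2 gives the stated bounds. The last assertion follows by dominated convergence in (4), since the exponential factor in $\psi$ is at most one. □

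*Proof (Theorem 1)* **Sufficiency.** Define

$$T(r)=\sup\big(\{0\}\cup\{t\in(0,1]:\eta(t)<tr^{1-d}\}\big).$$

If $T(r)\in(2^{-j},2^{1-j}]$, then $r^{d-1}<2^{1-j}/\eta(2^{-j})$. By monotonicity of $\eta$ and (6),

$$\int_0^\infty T\,dr\le\sum_{j\ge1}2^{1-j}\{2^{1-j}/\eta(2^{-j})\}^{1/(d-1)}<\infty.$$

Take

$$\psi(r)=\frac{c_0r}{(1+r)^d}\exp\left(c_V\int_0^rT\right).$$

Since $d\ge3$, a small enough $c_0>0$ ensures both $\psi\le1/\{r(1+r)\}$ and $2\kappa c_V\psi\le r^{1-d}$. Then

$$\mathcal S_t=\psi\left\{\psi-\frac{2d}{r(1+r)}+2c_V(t-T(r))\right\}.$$

This is negative when $t\le T(r)$, and in particular when $t=0$. When $T(r)<t\le1$, we have $\kappa\mathcal S_t\le tr^{1-d}\le\eta(t)$. Apply Lemma 2.

**Necessity.** Take $g$ from Lemma 1. If $d=0$, then $g$ is constant and has no gain, so let $d\ge1$. The field $h(\mu)=M'\mathrm E_\mu g$ is smooth, and $\operatorname{div}h=\mathrm E_\mu(Z-\mu)'M'g$. Since $V$ has nonempty interior, (4) gives

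$$2\operatorname{div}h+c|h|^2\le0,\qquad2\operatorname{div}h+ct|h|\le\eta(t),\qquad\operatorname{div}h(0)<0.$$

The flux $\Phi(r)=-\int_{|\mu|<r}\operatorname{div}h$ is therefore positive and nondecreasing. It is at most the integral of $|h|$ over the sphere of radius $r$. Integrating the first two inequalities over that sphere yields

$$\Phi'\ge c\,\Phi^2r^{1-d},\qquad\Phi'\ge c_1t\Phi-C_1r^{d-1}\eta(t)\quad(0<t\le1).$$

The first of these implies $1/\Phi(r)\ge c\int_r^\infty x^{1-d}dx$. Hence $d\ge3$ and $\Phi(r)\le Cr^{d-2}$.

Put $y=\Phi^{1/(d-1)}$ and $x=r/y$. Then $x\to\infty$ as $r\to\infty$, and $x'\le1/y$. Define

$$s(x)=\sup\big(\{0\}\cup\{t\in(0,1]:2C_1x^{d-1}\eta(t)\le c_1t\}\big).$$

The second differential inequality gives $y'\ge c\,s(x)y$, whence

$$-(1/y)'\ge c\,s(x)/y\ge c\,s(x)x'.$$

Integrating from $r=1$ and using $s\le1$, we find $\int_0^\infty s(x)\,dx<\infty$. On the other hand, $s(x)\ge t$ whenever $x^{d-1}\le c_1t/\{2C_1\eta(t)\}$. So $\int s$ is at least a positive multiple of the integral in (6). □

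*Proof (Theorem 2)* If $g$ is feasible in the definition of $\mathcal C(\gamma)$, then (4) gives $\mathrm E_0|g|^2\ge c\gamma^2$. Since $\int F_g\ge\int|g|^2$, it follows that $\mathcal C(\gamma)>0$.

**Step 1: lower bound.** Suppose that $\varepsilon^{-d}\Pi(\gamma,\varepsilon)\to c_*<\infty$ along a sequence. By Lemma 1, choose $g_\varepsilon$ with gain at least $\gamma$ and harm $\eta_\varepsilon=\{c_*+o(1)\}\varepsilon^d$.

These functions are bounded in each $L^2(P_\mu)$. A subsequence converges weakly in $L^2(P_0)$, and hence in every $L^2(P_\mu)$, to some $g$. By weak lower semicontinuity, $\Delta_g(\cdot,0)\le0$ and $\Delta_g(0,0)\le-\gamma$. Lemma 3 can be written as

$$\int\{\eta_\varepsilon+F_{g_\varepsilon}(\mu)-2v(\mu)'\mathrm E_\mu g_\varepsilon\}e^{-\varepsilon N(\mu)}d\mu=\eta_\varepsilon\varepsilon^{-d}\mathcal V.$$

The expression in braces equals $\eta_\varepsilon-\Delta_{g_\varepsilon}(\mu,v(\mu))+\mathrm E_\mu|g_\varepsilon|^2$, so it is nonnegative. It converges pointwise to $F_g$, because $F_g$ is linear in $g$. Fatou's lemma gives

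$$\mathcal C(\gamma)\le\mathcal V\liminf_{\varepsilon\to0}\varepsilon^{-d}\Pi(\gamma,\varepsilon). \tag{8}$$

**Step 2: duality.** Now suppose that $\Pi(\gamma,\varepsilon)>\eta=c_\varepsilon\varepsilon^d$ along a sequence, where $c_\varepsilon\to c_*\in(0,\infty]$. The constraints

$$\Delta_g(0,0)\le-\gamma,\qquad\Delta_g(\mu,v)\le\eta\quad(\mu\in\mathbb R^d,\ v\in\varepsilon V)$$

define closed convex subsets of $L^2(P_0)$ with empty intersection. The first set is bounded, hence weakly compact. So the first constraint and those at finitely many points $(\mu_i,v_i)$ are already inconsistent.

Separation in finite dimensions gives weights $\lambda_0,\lambda_i\ge0$, not all zero, such that

$$\lambda_0\{\Delta_g(0,0)+\gamma\}+\sum_i\lambda_i\{\Delta_g(\mu_i,v_i)-\eta\}\ge0$$

for all $g$ making these terms finite. Taking $g=0$ shows that $\lambda_0>0$, so we set $\lambda_0=1$.

Let $\nu_\varepsilon$ put mass one at $0$ and masses $\lambda_i$ at the $\mu_i$. Write

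$$m_\varepsilon=\nu_\varepsilon*\phi,\qquad u_\varepsilon=\sqrt{m_\varepsilon},\qquad j_\varepsilon=\sum_i\lambda_iv_i\phi(\cdot-\mu_i).$$

Then $j_\varepsilon/m_\varepsilon\in\varepsilon V$. Choosing $g=(M\nabla m_\varepsilon-j_\varepsilon)/m_\varepsilon$ gives

$$4\int|\xi_\varepsilon|^2+c_\varepsilon\varepsilon^d\left(\int u_\varepsilon^2-1\right)\le\gamma,\qquad\xi_\varepsilon:=M\nabla u_\varepsilon-\frac{j_\varepsilon}{2u_\varepsilon}. \tag{9}$$

**Step 3: an inequality along rays.** Let $\omega$ be a unit vector. By the Hahn–Banach theorem there is an $l\in\mathbb R^{p_1}$ with $M'l=\omega$ and $\max_{v\in V}|l'v|=N(\omega)$. Since $V$ has nonempty interior, $|l|\le C$. Thus

$$\partial_ru_\varepsilon(r\omega)\ge-\tfrac12\varepsilon N(\omega)u_\varepsilon(r\omega)-C|\xi_\varepsilon(r\omega)|.$$

For $r\ge\rho>0$ this yields

$$u_\varepsilon(r\omega)\ge e^{-\varepsilon N(\omega)r/2}u_\varepsilon(\rho\omega)-e_\rho(\omega),\qquad e_\rho(\omega)=C\int_\rho^\infty|\xi_\varepsilon(s\omega)|\,ds. \tag{10}$$

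By the Cauchy–Schwarz inequality and (9), $\int e_\rho^2\,d\omega\le C\rho^{2-d}$.

**Step 4: passage to the limit.** By (9), $\varepsilon^d\int u_\varepsilon^2$ is bounded. Solve (10) for $u_\varepsilon(\rho\omega)$, square, and average over $1/(2\varepsilon)<r<1/\varepsilon$. This shows that $\int m_\varepsilon(\rho\omega)\,d\omega$ is bounded for each fixed $\rho$.

The spherical average of $e^{\rho\omega'\mu}$ is at least $ce^{\rho|\mu|/2}$. Hence $\int e^{\rho|\mu|/2-|\mu|^2/2}d\nu_\varepsilon$ is bounded for every $\rho$. Along a subsequence, therefore, $\nu_\varepsilon$ converges vaguely to a measure $\nu$ with $\nu(\{0\})\ge1$, and $m_\varepsilon$ and its gradient converge locally uniformly to $m=\nu*\phi$ and its gradient.

With $u=\sqrt m$, we have $\xi_\varepsilon\to M\nabla u$ pointwise. So $I(m)\le\liminf4\int|\xi_\varepsilon|^2$, and $u_\infty$ is defined.

Next fix $T>0$. Apply Minkowski's inequality to (10) on $\rho<r<T/\varepsilon$, with the measure $\varepsilon^dr^{d-1}dr\,d\omega$. This gives

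$$\liminf\left(\varepsilon^d\int u_\varepsilon^2\right)^{1/2}\ge\left(\int\!\!\int_0^Te^{-N(\omega)s}u(\rho\omega)^2s^{d-1}ds\,d\omega\right)^{1/2}-CT^{d/2}\rho^{1-d/2}.$$

Let $\rho\to\infty$ and then $T\to\infty$. The right side tends to $u_\infty\sqrt{\mathcal V}$. By (9),

$$I(m)+c_*\mathcal V\,u_\infty^2\le\gamma, \tag{11}$$

where $u_\infty=0$ if $c_*=\infty$.

**Step 5: upper bound.** Since $\gamma<\bar\gamma$, Lemma 1 provides a $g$ with $\Delta_g(\cdot,0)\le0$ and gain strictly greater than $\gamma$. Lemma 4(a) and (11) then exclude $u_\infty=0$.

Thus $c_*=\infty$ is impossible, so $\limsup\varepsilon^{-d}\Pi<\infty$. By (8), $\mathcal C(\gamma)<\infty$. Lemma 4(b) now gives $\gamma\le I(m)+u_\infty^2\mathcal C(\gamma)$. Comparing this with (11) and dividing by $u_\infty^2>0$, we obtain $c_*\mathcal V\le\mathcal C(\gamma)$. Hence $\limsup\varepsilon^{-d}\Pi\le\mathcal C(\gamma)/\mathcal V$, which matches (8). □

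*Proof (Theorem 3)* Put $\tau=\varepsilon/\sqrt d$. Constants depend only on $\theta$ and the lower bound for $\tau$. With $a=\sqrt\alpha$ and $\varrho=a/(1-a^2)$, the definition (7) is equivalent to

$$\tau=1/a-\varrho,\qquad\Lambda(\tau)=\tau\varrho-1-\log(\tau\varrho)+\tfrac12\varrho^2-a\varrho-\tfrac12\log(1-a^2). \tag{12}$$

**Step 1: lower bound.** By Lemma 1 it suffices to consider a rule $g$ with gain at least $\theta d$ and finite harm $\eta$. Let $\mathcal A=\{z:\big||z|^2-d\big|\le K\sqrt d\}$, with $K$ so large that $\mathrm E_0|Z|^2\mathrm I_{\mathcal A^c}\le\theta d/2$. Since $-|g|^2-2z'g\le|z|^2$, we get

$$\theta d/2\le2\sqrt d\,(\mathrm E_0|g|^2\mathrm I_{\mathcal A})^{1/2}.$$

Let $w(\mu)=\varepsilon^de^{-\varepsilon|\mu|}/(d!\,\omega_d)$. Lemma 3 gives

$$\eta\ge\int(w*\phi)|g|^2\ge\frac{\theta^2d}{16}\inf_{\mathcal A}\frac{w*\phi}{\phi}.$$

The ratio equals $\int w(\mu)e^{\mu'z-|\mu|^2/2}d\mu$. Apply Jensen's inequality with the reference law

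$$\mathcal N\big(a\varrho\sqrt d\,z/|z|,\ \varrho^2(1-a^2)\mathbf I\big),$$

under which $\mathrm E|\mu|^2=d\varrho^2$ and $\mathrm E|\mu|\le\varrho\sqrt d$. Stirling's formula gives $d!\,\omega_d\le C(d/e)^d(2\pi e/d)^{d/2}$. With (12), we obtain

$$\log\frac{w*\phi}{\phi}(z)\ge-d\Lambda(\tau)+a\varrho\sqrt d\,(|z|-\sqrt d)-C.$$

On $\mathcal A$ we have $|z|\ge\sqrt d-K$. Also $a\varrho\le C\sqrt{\Lambda(\tau)}$. Therefore

$$\Pi(\theta d,\varepsilon)\ge c\,d\exp\{-d\Lambda(\tau)-C\sqrt{d\Lambda(\tau)}\}.$$

Since $d\Lambda(\tau)\asymp d^3/\varepsilon^4$, this proves (b) and the lower bound in (a).

**Step 2: a risk bound.** Write $q=d-1$, $r=|Z|$ and $s=r^2$. From now on $a\in(0,1)$ is a variable. Let $Y(a)=qa^2/(1-a^2)$, a convex increasing function.

Let $A$ be the conditional mean, given $r$, of the cosine of the angle between $Z$ and $\mu$, with $A=0$ if $\mu=0$. Put $y=r|\mu|A=\mathrm E(\mu'Z\mid r)$. For $\mu\neq0$, integration by parts shows that the conditional variance of the cosine is $1-A^2-qA/(r|\mu|)$. Its nonnegativity gives $y\ge Y(A)$, a classical bound on a Bessel ratio (see Amos 1974). By convexity, for every $a$,

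$$A\le a+\{y-Y(a)\}/Y'(a). \tag{13}$$

Choose $a=a(s)$ to solve $s=\zeta+Y(a)$, where $\zeta=\varepsilon ra$. Equivalently, $r=aQ$, where $Q$ is the positive root of

$$Q^2-\varepsilon Q=q/(1-a^2).$$

Then $a$, $Q$, $\zeta$ and $Y$ all increase with $s$, while

$$P:=1+\varepsilon r/Y'(a)=1+\varepsilon Q(1-a^2)^2/(2q)$$

decreases.

Take $g(z)=-b(s)z$ with $b\ge0$, and put $k=bP$. The mean of $g$ is parallel to $\mu$, so (4) and (13) give, for $|v|\le\varepsilon$,

$$\Delta_g\le\mathrm E\{b^2s-2b(s-y)+2\varepsilon brA\}\le\mathrm E\{b^2s+2k(y-Y)\}.$$

Stein's identity gives $\mathrm E(ky)=\mathrm E\{k(s-d)-2sk'\}$ for the function $k$ chosen below. Hence

$$\Delta_g\le\mathrm E\,\mathcal T(s),\qquad\mathcal T=b^2s-2k(q-\zeta)-4sk'. \tag{14}$$

**Step 3: the exponent.** Let $\ell=q^2/\varepsilon^2$. Direct substitution shows that $\zeta=q$ at $s_1=q+\ell$, where $Q=\varepsilon+q/\varepsilon$ and $a^2=q/(q+\varepsilon^2)$. Define

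$$\Gamma(s)=\int_q^s\frac{q-\zeta(x)}{2x}\,dx,\qquad\Gamma_*=\Gamma(s_1)>0.$$

To evaluate $\Gamma_*$, consider

$$\Theta=\varepsilon\rho-q-q\log\frac{\varepsilon\rho}q+\frac{\rho^2}2-a\rho r-\frac q2\log(1-a^2)+\frac{r^2-q}2-\frac q2\log\frac{r^2}q.$$

Along the curve $a=a(s)$, $\rho=Q-\varepsilon$, the partial derivatives in $a$ and $\rho$ vanish, and $\partial_r\Theta=(\zeta-q)/r$. Thus $d\Theta/ds=-\Gamma'$. Substitution gives $\Theta=0$ at $s_1$. By (12), $\Theta=q\Lambda(\varepsilon/\sqrt q)$ at $s=q$. Consequently

$$\Gamma_*=q\Lambda(\varepsilon/\sqrt q)\sim d\Lambda(\tau).$$

**Step 4: the estimator.** Under (a), $\sqrt q\ll\ell\le Cq$. On $(0,s_1]$ we have $1-a^2\ge c$ and $\varepsilon\le Q\le C\varepsilon$. Because $a$, $Q$ and $Y$ increase with $s$,

$$\frac{\varepsilon}{2Q}\le\zeta'\le1,\qquad\frac{d\log a}{d\log s}\le\frac12.$$

It follows that

$$q-\zeta\asymp s_1-s,\qquad\Gamma_*\asymp\ell^2/q\to\infty,\qquad|(\log P)'|\le C/s,\qquad P(q)\le Cq/\ell. \tag{15}$$

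The function $\mathcal K(s)=s/\{2P^2(q-\zeta)\}$ increases on $(0,s_1)$. At $s=q$ we have $q-\zeta=Y$ and

$$2PY=q+Y(1+a^2)-qa^2\ge q.$$

Thus $\mathcal K(q)\le1/P(q)$. Fix a small $t>0$. By (15), there is a constant $C_0$ such that $p_0=(1+C_0t)/P(q)$ satisfies

$$\mathcal K(q+3t\ell)\le p_0,\qquad\mathcal K(s_1-t\ell)\le Cp_0/t.$$

Let $\chi$ equal one up to $s_1-t\ell$, decrease linearly to zero at $s_1$, and vanish thereafter. Define

$$\mathcal E(s)=\exp\big[(1-t)\{\Gamma(s)-\Gamma(q+2t\ell)\}\big],\qquad k=\frac{\chi}{p_0(1+\mathcal E)}.$$

Where $\chi=1$, (14) becomes

$$\mathcal T=2k^2(q-\zeta)\{\mathcal K-p_0(1+t\mathcal E)\}.$$

This is nonpositive for $s\le q+3t\ell$. On $[q+3t\ell,s_1-t\ell]$ we have $\log\mathcal E\ge ct\Gamma_*\to\infty$, so it is nonpositive there too for large $d$.

On $[s_1-t\ell,s_1]$, (15) gives $\log\mathcal E\ge(1-Ct)\Gamma_*$ and

$$\mathcal T\le b^2s+\frac{4s}{t\ell p_0(1+\mathcal E)}\le\frac{Cq}{t\,\mathcal E}.$$

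Beyond $s_1$, $\mathcal T=0$. The harm is therefore at most $(Cq/t)\exp\{-(1-Ct)\Gamma_*\}$.

Finally, under $\mu=0$ we have $s-q=O_P(\sqrt q)=o_P(\ell)$. By (15), $b=k/P$ is bounded and tends in probability to $1/(1+C_0t)$. The gain $\mathrm E_0\{(2b-b^2)s\}$ thus exceeds $\theta d$ when $t$ is small and $d$ is large. Letting $d\to\infty$ and then $t\to0$ proves the upper bound in (a). □

*Proof (Proposition 3)* Given $(\beta,f)$, put $b=Lf$ and $f^*=\tilde{\mathbf X}b-\mathbf S\mathbf X\beta$. Then $Lf^*=b$. Also $J(f^*)\le J(f)$, because $\tilde{\mathbf X}b$ is the projection of $(\mathbf I-\mathbf S)f$ onto the column space of $\tilde{\mathbf X}$.

At $(\beta,f^*)$ the mean of $\mathbf y$ is $\tilde{\mathbf X}(\beta+b)$, and $\hat\beta$ is sufficient for this family of means. For any $\delta$ with $G_\delta>-\infty$, let $\delta^*=\mathrm E(\delta\mid\hat\beta)\in\mathcal D$, computed in this family. By Jensen's inequality,

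$$D(\delta^*;\beta,f)=D(\delta^*;\beta,f^*)\le D(\delta;\beta,f^*).$$

Hence $\delta^*$ has no less gain and no more harm than $\delta$, which transfers Theorems 1–3. The inequality is strict unless $\delta=\delta^*$ almost everywhere, which transfers Proposition 1. □
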